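\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{SGD Does Not Keep Functions Simple:\\ A Tight Kolmogorov Complexity Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that stochastic gradient descent (SGD) can turn the simple function computed by a randomly initialized ReLU network into a maximally complex one. On two standard families of datasets of size $n$, we determine the Kolmogorov complexity of the classifier along the training trajectory up to $o(n)$ bits, for every labeling. At initialization the complexity can be an arbitrarily small fraction of $n$. For parity labels or random labels, it rises to $n-o(n)$ during the \emph{first epoch}. In every later epoch, until the target accuracy is reached, the set of misclassified elements is as hard to describe as a uniformly random set of the same size.

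This limits the convergence guarantee of Schwartzman \cite{Sch21}, which needs the model to compute simple functions in some fraction of the epochs. In our examples this happens in \emph{no} epoch, and raising the complexity threshold does not help until it reaches the trivial bound. The failure occurs already with $n\log^3 n$ trained parameters. It also occurs for polynomially wide networks of any fixed depth with all layers trained.
\end{abstract}

\section{Introduction}
Schwartzman \cite{Sch21} used entropy compression to derive a convergence guarantee for stochastic gradient descent (SGD) which makes no reference to the architecture of the model. Let $X$ be a dataset of size $n$, and let $acc(W,\bullet):X\to\{0,1\}$ indicate which elements the model $W$ classifies correctly. The guarantee rests on two hypotheses, both needed only in a small fraction of the epochs. The first is that a gradient step raises the accuracy on its batch by $\beta$ on average. The second is that every iterate $W$ of the epoch is \emph{simple}:
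\begin{equation}\label{eq:simple}
K(acc(W,\bullet)\mid X)\le \beta^3 n/512, \tag{S}
\end{equation}
where $K$ denotes Kolmogorov complexity.

Condition \eqref{eq:simple} is automatic when the weights can be written down in far fewer than $n$ bits. For larger models, \cite{Sch21} appeals to simplicity bias: a network with random weights tends to compute a simple function. This suggests two ways to extend the guarantee to overparameterized networks. One could try to prove that SGD preserves the initial simplicity, or one could try to raise the threshold in \eqref{eq:simple}.

We show that neither works. Any classifier with error rate $err$ can be described by listing its mistakes, so
\begin{equation}\label{eq:trivial}
K(acc(W,\bullet)\mid X)\le n\,h(err)+O(\log n),
\end{equation}
where $h$ is the binary entropy. We give natural instances in which the initial function satisfies \eqref{eq:simple}, and yet SGD attains \eqref{eq:trivial} up to $o(n)$ in every epoch.

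\paragraph{Overview of our results}
We study the algorithm of \cite{Sch21}, batch SGD with a fresh shuffle in each epoch, on a ReLU network with Gaussian initialization and squared loss. The step size $\alpha$ may be a constant and the batch size $b$ may be polylogarithmic. There are two families of inputs, each with a fixed parameter $p\ge2$. One consists of all $p$-digit strings over a large alphabet, one-hot encoded. The other consists of $\Theta(k^{p-1/2})$ random points of $\{\pm1\}^k$. Informally, we prove the following (Theorem~\ref{thm:main} and Corollary~\ref{cor:stop}).
\begin{enumerate}[leftmargin=*]
\item \emph{The initial function is simple.} Its complexity is $O(n/\sqrt p)$ with probability $0.99$. So for any constant $\beta$ it satisfies \eqref{eq:simple} once $p$ is large.
\item \emph{One epoch destroys this.} Suppose that the labels are parities, or are random. Then almost all iterates of the first epoch have complexity $n-o(n)$.
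\item \emph{The complexity stays maximal.} For the same labels, almost all iterates of epoch $i=O(b/\alpha)$ satisfy
\[
err=\Phi\Big(\frac{1-e^{\lambda\alpha i/b}}{\sigma}\Big)+o(1),\qquad K(acc(W,\bullet)\mid X)=n\,h(err)+o(n).
\]
Here $\Phi$ is the standard normal distribution function and $\lambda,\sigma>0$ are explicit constants.
\item \emph{No labeling avoids linear complexity.} An exact formula holds for all labels. It gives $\Omega(n)$ in every epoch completed before the error reaches a fixed target $\eps$.
\end{enumerate}
Thus, for parity labels, a threshold $cn$ with $c<1$ is met only when the error is already so small that \emph{every} classifier with that error meets it, up to $o(n)$ bits.

The results hold in two regimes. In the first, we train the output layer of a network with one hidden layer of width $n\log^3 n$. The losses are smooth, and the conditions of \cite{Sch21} on step size, batch size and model size can all be met. Including the untrained layer, the network has at most $n^{1+\delta}$ weights for any $\delta>0$, once $p$ is large. So \eqref{eq:simple} fails just beyond the range in which counting parameters guarantees it. In the second regime, we train all layers of a network of any fixed depth and polynomial width.

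Our bounds concern \eqref{eq:simple} alone. We do not claim that the first hypothesis of \cite{Sch21} holds in these examples, and we do not contradict its conditional theorem. The bounds extend to lossy descriptions which are wrong on a small fraction of $X$. They say nothing about variants of \eqref{eq:simple} which condition on the initial weights, or which only ask a simple function to match the average accuracies on the seen and unseen parts of an epoch. We work in exact arithmetic.

\paragraph{Outline of our techniques}
Two toy pictures explain the result. First, let the inputs be the cells $(x_1,x_2)$ of a $q\times q$ table, labeled by the parity of $x_1+x_2$. The output of a wide random network is a row term, plus a column term, plus a noise term $\sigma\xi(x_1,x_2)$ which is independent across cells. The row and column terms take only $O(q\log q)$ bits to describe. When $\sigma$ is small they decide most signs, which makes the function simple. However, an epoch visits each row and each column $q$ times, and each cell only once. So SGD fits the row and column terms almost immediately, while the noise barely moves. For parity labels the best row and column terms are zero. SGD therefore erases the simple part of the function and exposes $n$ independent coin flips.

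Second, consider a single cell after this has happened. Its output starts at $\sigma\xi$ and moves slowly towards its label, at the same rate as in all other cells. At any time, the cell is misclassified exactly when its own noise lies beyond a common threshold. The mistakes are then independent and equally likely, which is the equality case of \eqref{eq:trivial}.

The main work is to justify these pictures in \emph{every} epoch, since \cite{Sch21} needs only a few good ones. Batches within an epoch are dependent, and at a constant step size an epoch is not a small perturbation. We split the residual into a fast, low-dimensional part and a slow part. An energy inequality shows that the fast part is small on the batches it meets. A subspace embedding transfers this to the entire dataset, and this in turn resets the energy once per epoch.

\paragraph{Related work}
Simplicity bias at initialization was studied in \cite{VCL19,DKL19,MSV19,MRVL23}, and Yang and Salman \cite{YS19} showed that it depends on the activation and on the weight scale. In our examples the bias is present, and training removes it. Experiments indicate that SGD learns functions of increasing complexity \cite{NKK19}. Compression-based estimates of the complexity of the weights have also been tracked during training \cite{DSF24,BWA26}, and DeMoss et al.\ \cite{DSF24} observe a rise and a fall. Compression can only certify upper bounds. We are not aware of an earlier result which determines the Kolmogorov complexity of a classifier along an SGD trajectory.

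The decomposition of a high-dimensional kernel matrix into a low-rank part and a multiple of the identity is due to \cite{ElK10,GMMM21,MMM22}, and Claim~\ref{cl:data} is a version of it. The closest work on the dynamics is by Ghosh, Mei and Yu \cite{GMY22}, who derive the resulting separation of time scales for kernel gradient flow. The lasting effect of the initial function in the kernel regime was analyzed in \cite{ZXLM20}. Our treatment of the hidden layers follows the neural tangent kernel literature \cite{JGH18,ALS19,ADH19}. For reshuffling, the general guarantees of \cite{MKR20} use a step size inversely proportional to the number of batches unless each loss is strongly convex; see \cite{LSR24} for least squares. Triangular truncation was used to analyze cyclic methods in \cite{OZ15}.

\paragraph{Structure of the paper}
Section~\ref{sec:prelim} contains definitions and three general lemmas. Section~\ref{sec:main} proves the main theorem and derives its consequences for \eqref{eq:simple}.

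\section{Preliminaries}\label{sec:prelim}
Each of the $n$ elements $x\in X$ has an ID, a unit input vector $u_x\in\R^k$ and a label $y(x)\in\{\pm1\}$. We identify functions on $X$ with vectors in $\R^X$. We write $|v|$ for the Euclidean norm, and $\norm{v}=|v|/\sqrt n$ for $v\in\R^X$. The matrix $P_A$ projects onto the coordinates in $A\subseteq X$, and $G^+$ is the pseudoinverse of $G$. Logarithms are binary, and w.h.p.\ means with probability $1-o(1)$ as $n\to\infty$.

The network has $D$ hidden layers of width $N$:
\[
\phi_0=u_x,\qquad g_l=A_l\phi_{l-1},\qquad \phi_l=\sqrt{2/N}\max(g_l,0),\qquad F(W,x)=\ip{a}{\phi_D}.
\]
All entries of $W=(A_1,\dots,A_D,a)$ start as independent standard Gaussians. The loss is $f_x(W)=(F(W,x)-y(x))^2/2$. We set $acc(W,x)=1$ if $y(x)F(W,x)>0$, and $acc(W,x)=0$ otherwise. The fraction of elements with $acc(W,x)=0$ is $err(W)$.

Let $\kappa(t)=(\sqrt{1-t^2}+t(\pi-\arccos t))/\pi$, and define
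\[
\kappa_0(t)=\Theta_0(t)=t,\qquad \kappa_l=\kappa\circ\kappa_{l-1},\qquad \Theta_l=\kappa_l+\Theta_{l-1}\cdot(\kappa'\circ\kappa_{l-1}).
\]
Then $\kappa_D(1)=\kappa_D'(1)=1$ and $\Theta_D(1)=D+1$. Since $\kappa'(t)=1/2+\arcsin(t)/\pi$, both $\kappa_D$ and $\Theta_D$ are power series with nonnegative coefficients. For $D=1$ the positive coefficients are those of even degree and of degree $1$. For $D\ge2$ all coefficients are positive.

\begin{theorem}[{\cite[Theorem 3]{DFS16}, \cite[Theorem 3.1]{ADH19}}]\label{thm:ntk}
For every $D$ there is a constant $C$ with the following property. Let $x,x'\in X$, $t=\ip{u_x}{u_{x'}}$, $\delta,\delta'\in(0,1/C)$ and $N\ge C\delta^{-4}\log(1/\delta')$. With probability at least $1-\delta'$ over the initialization, $|\ip{\phi_l(x)}{\phi_l(x')}-\kappa_l(t)|\le\delta$ for all $l\le D$, and $|\ip{\nabla F(W,x)}{\nabla F(W,x')}-\Theta_D(t)|\le\delta$.
\end{theorem}

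\paragraph{SGD}
Let $b$ divide $n$, and put $m=n/b$ and $\eta=\alpha/b$. Epoch $i$ cuts a fresh uniform permutation of $X$ into batches $B_{i,1},\dots,B_{i,m}$ and performs
\[
W_{i,j+1}=W_{i,j}-\eta\sum_{x\in B_{i,j}}\nabla f_x(W_{i,j}),\qquad W_{i+1,1}=W_{i,m+1}.
\]
Gradients are taken with respect to the trained weights, by backpropagation with ReLU derivative $0$ at the origin. As in \cite{Sch21}, we write $X_{i,j}=B_{i,1}\cup\dots\cup B_{i,j}$. We let the algorithm run forever, and add the stopping rule in Section~\ref{sec:eps}.

When discussing a single epoch we drop $i$, and write $U_j=B_j\cup\dots\cup B_m$. A sequence is \emph{predictable} if its $j$-th term is determined by $B_1,\dots,B_{j-1}$. For $v_1,\dots,v_m\in\R^X$, the vector $\hat v=\sum_jP_{B_j}v_j$ records each coordinate at the moment it is visited.

\paragraph{Kolmogorov complexity}
We use conditional prefix complexity and three standard facts about strings $s\in\{0,1\}^X$ \cite{LV19}.
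\begin{itemize}[leftmargin=*]
\item Incompressibility: if $s$ is drawn from any distribution $Q$, then $K(s\mid X)\ge\log(1/Q(s))-t$ with probability at least $1-2^{-t}$. This follows from the inequalities of Kraft and Markov.
\item Coding: if a rational distribution $Q$ is computable from $X$ and $\ell$ advice bits, then $K(s\mid X)\le\log(1/Q(s))+O(\ell+1)$.
\item Corrections: if $s$ and $s'$ differ on exactly $\delta n$ elements, then $|K(s\mid X)-K(s'\mid X)|\le nh(\delta)+O(\log n)$. Taking $s'\equiv1$ gives \eqref{eq:trivial}.
\end{itemize}

\paragraph{Representing sign patterns}
The next lemma turns an approximation of the outputs into a value for the complexity.

\begin{lemma}\label{lem:signs}
Fix $\sigma>0$ and let $\delta=o(1)$. Let $g\in\R^X$ have independent Gaussian coordinates of variance $\sigma^2$, and put $\pi(x)=\Pr[g(x)\le0]$. Suppose that $X$ and $o(n)$ advice bits suffice to compute all the $\pi(x)$ to within $1/n$. Then with probability $1-O(n^{-1/2})$, for all $g'$ with $\norm{g'-g}\le\delta$, the string $s'=\mathbf 1[g'>0]$ has $\sum_x\pi(x)+o(n)$ zeros and
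\[
K(s'\mid X)=\sum_xh(\pi(x))+o(n).
\]
The error terms depend only on $n$, $\sigma$, $\delta$ and the length of the advice.
\end{lemma}
\begin{proof}
Let $s=\mathbf 1[g>0]$ and let $Q$ be its law. Consider $\log(1/Q(s))$, the number of zeros of $s$, and the number of $x$ with $|g(x)|\le\sqrt\delta$. Each is a sum of $n$ independent terms of bounded variance. So each is within $n^{3/4}$ of its mean with probability $1-O(n^{-1/2})$. The first mean is $\sum_xh(\pi(x))$, and incompressibility gives the lower bound for $s$.

For the upper bound, let $\tilde\pi(x)\in[0,1]$ be the rational approximations. Use the product distribution which gives $0$ probability $(\tilde\pi(x)+1/n)/(1+2/n)$. It assigns to $s$ at least $(1+2/n)^{-n}Q(s)\ge e^{-2}Q(s)$, so coding applies.

Finally, $s'(x)\ne s(x)$ requires $|g(x)|\le\sqrt\delta$ or $|g(x)-g'(x)|\ge\sqrt\delta$. At most $n\sqrt\delta/\sigma+n^{3/4}+\delta n=o(n)$ elements qualify, and we apply the bound on corrections.
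\end{proof}

\paragraph{Concentration bounds}
A random vector is isotropic if its second moment matrix is $I$. Below, $C$ is an absolute constant.

\begin{theorem}\label{thm:matrix}
Let $Y_1,\dots,Y_\ell\in\R^d$ be independent and isotropic.
\begin{enumerate}[(a),leftmargin=*]
\item \cite[Theorem 5.48]{Ver12} $\Ex\op{\frac1\ell\sum_iY_iY_i^\top-I}\le\max(\delta,\delta^2)$, where $\delta^2=C\,\Ex[\max_i|Y_i|^2]\log(2d)/\ell$.
\item \cite[Theorem 5.62]{Ver12} If $\ell\le d$ and $|Y_i|^2=d$ always, then the matrix $Q_{ij}=\ip{Y_i}{Y_j}/d$ satisfies $(\Ex\op{Q-I})^2\le C\log\ell\cdot\Ex\max_i\sum_{j\ne i}Q_{ij}^2$.
\item \cite[Theorem 2.2]{Tro11} Let the orthogonal projection onto $V\subseteq\R^X$ have diagonal entries at most $\mu$, and let $U\subseteq X$ be a uniform subset of a given size. Then $\sum_{x\in U}v(x)^2\ge|U|\,\norm{v}^2/2$ for all $v\in V$, except with probability at most $n\exp(-|U|/(8\mu n))$.
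\end{enumerate}
\end{theorem}

We need two facts about a single epoch. The first bounds the noise which a shuffle can inject.

\begin{lemma}\label{lem:noise}
Let $(c_x)_{x\in X}$ be vectors with $\sum_xc_x=0$ and $\sum_x|c_x|^2\le1$, and put $Z_j=\sum_{x\in B_j}c_x$. For every predictable sequence with $|\theta_j|\le1$,
\[
\Ex\Big(\sum_j|Z_j|^2\Big)^2=O(1),\qquad \Ex\max_j\Big|\sum_{l\le j}\ip{\theta_l}{Z_l}\Big|^4=O(1).
\]
\end{lemma}
\begin{proof}
Put $H_{xx'}=\ip{c_x}{c_{x'}}$ for $x\ne x'$, and $H_{xx}=0$. Then $\sum H_{xx'}^2\le1$, and row $x$ sums to $-|c_x|^2$. We have $\sum_j|Z_j|^2\le1+Y$, where $Y$ is the sum of $H_{xx'}$ over ordered pairs in a common batch. For $t=2,3,4$, let $S_t$ be the sum of $H_{x_1x_2}H_{x_3x_4}$ over quadruples with $x_1\ne x_2$, $x_3\ne x_4$ and exactly $t$ distinct elements. Then
\[
S_2=2\sum H_{xx'}^2,\qquad S_3=4\Big(\sum|c_x|^4-\sum H_{xx'}^2\Big),\qquad S_2+S_3+S_4=\Big(\sum|c_x|^2\Big)^2.
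\]
The probability that each of the two pairs lies within a batch depends only on $t$. Hence $\Ex Y^2\le|S_2|+|S_3|+|S_4|\le13$, which proves the first bound.

Let $\ell=m-j+1$. The conditional mean of $Z_j$ given the earlier batches is $\bar Z_j=\frac1\ell\sum_{x\in U_j}c_x$. The expectation of a convex function of a sample sum can only grow when we sample with replacement \cite{Hoe63,GN10}. Expanding the fourth power for independent centered samples gives
\[
\Ex\Big|\sum_{x\in U_j}c_x\Big|^4\le\frac{|U_j|}{n}+\frac{3|U_j|^2}{n^2}\le\frac{4\ell}m .
\]
So $\sum_j|\bar Z_j|$ has $L^4$ norm at most $\sum_{\ell\le m}(4\ell/m)^{1/4}/\ell=O(1)$. It remains to bound the martingale with increments $\ip{\theta_j}{Z_j-\bar Z_j}$. Its square function is at most $(\sum_j|Z_j|^2)^{1/2}+\sum_j|\bar Z_j|$, which has $L^4$ norm $O(1)$. By Burkholder's inequality \cite{Bur73}, the $L^4$ norm of the maximum of a martingale is at most a constant times that of its square function.
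\end{proof}

The second fact says that a vector from a well-spread subspace cannot often be large on the dataset while being small on the next batch.

\begin{lemma}\label{lem:transfer}
Let $V$ be as in Theorem~\ref{thm:matrix}(c), with $\mu\le\log^{-3}n$. Let $v_j\in V$ be predictable and let $t>0$. For large $n$, with probability at least $1-2/n$, the fraction of $j\in[m]$ with $\norm{v_j}^2>t$ is at most
\[
4\norm{\hat v}^2/t+4\mu b\ln n+1/\log n.
\]
\end{lemma}
\begin{proof}
With probability at least $1-1/n$, every $U_j$ of size at least $n/\log n$ satisfies the conclusion of Theorem~\ref{thm:matrix}(c). This covers all but $m/\log n$ indices. Let $I_j$ be the predictable indicator that $U_j$ satisfies that conclusion and $\norm{v_j}^2>t$.

When $I_j=1$, put $Y_j=\sum_{x\in B_j}v_j(x)^2/(b\norm{v_j}^2)$. Then $Y_j$ has conditional mean at least $1/2$. Also $0\le Y_j\le\mu n$, because $v(x)^2\le\mu|v|^2$ on $V$. Since $e^{-s}\le1-s/2$ on $[0,1]$, the process $\exp(\sum_{l\le j}I_l(1/4-Y_l)/(\mu n))$ is a supermartingale. By Markov's inequality, with probability at least $1-1/n$,
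\[
\frac14\sum_jI_j\le\sum_jI_jY_j+\mu n\ln n\le\frac{m\norm{\hat v}^2}{t}+\mu n\ln n.\qedhere
\]
\end{proof}

\section{Complexity lower bounds for SGD}\label{sec:main}
We first describe the spectrum of the network kernels and the initial function. We then follow SGD for any kernel with such a spectrum, and apply the outcome to the two training regimes.

\paragraph{Notations}
The integers $p\ge2$ and $D\ge1$ and the horizon $T>0$ are fixed, and hidden constants may depend on them. Put $\Lambda=n^{1/(2p)}$.
\begin{itemize}[leftmargin=*]
\item $r_{i,j}=F(W_{i,j},\bullet)-y\in\R^X$ is the residual.
\item $\Sigma$ and $\Theta$ are the $n\times n$ matrices with entries $\kappa_D(\ip{u_x}{u_{x'}})$ and $\Theta_D(\ip{u_x}{u_{x'}})$.
\item A subspace $V\subseteq\R^X$ with orthogonal projection $\Pi$ is \emph{flat} if $\max_x\Pi_{xx}=O(1/\Lambda)$. In particular, $\dim V=O(n/\Lambda)$.
\item A symmetric matrix $G$ \emph{splits over $V$ with floor $\lambda$} if $G=G_0+\lambda I+E$, where $\lambda>0$ is a constant, $\op{E}=o(1)$, and $G_0$ has range $V$ and satisfies $G_0\succeq\Omega(\Lambda)\,\Pi$.
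\end{itemize}

\paragraph{Assumptions}
\begin{enumerate}[leftmargin=*]
\item \label{as:data} The inputs are of one of the following two kinds. The labels are arbitrary, and $X$ is independent of the initialization and the shuffles.
\begin{itemize}
\item \emph{Grid:} all $n=q^p$ strings $x\in[q]^p$, where $q$ is even, with $u_x=(e_{x_1},\dots,e_{x_p})/\sqrt p$. The parity labels are $y(x)=(-1)^{x_1+\dots+x_p}$.
\item \emph{Cube:} $n$ independent uniform points $x\in\{\pm1\}^k$, where $n$ is of order $k^{p-1/2}$, with $u_x=x/\sqrt k$. The parity labels are $y(x)=x_1\cdots x_p$.
\end{itemize}
\item \label{as:model} One of the following holds.
\begin{itemize}
\item \emph{Case 1:} $D=1$, $N\ge n\log^3n$, and only $a$ is trained. Put $L=1$.
\item \emph{Case 2:} $N\ge n^9$, and all weights are trained. Put $L=D+1$.
\end{itemize}
\item \label{as:step} $\alpha\le1/L$ and $\log n\le b/\alpha\le n^{1/(4p)}$. In particular, $b\le1/\eta\le\sqrt\Lambda$.
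\end{enumerate}

\paragraph{The initial function}
We begin with the general form of the row and column decomposition from the introduction.

\begin{claim}\label{cl:data}
W.h.p.\ there is a flat subspace $V$, with a rational basis computable from $X$, over which both $\Sigma$ and $\Theta$ split. The floor $\sigma^2$ of $\Sigma$ is at most $1/p$. Parity labels and uniformly random labels satisfy $\norm{\Pi y}=o(1)$ w.h.p.
\end{claim}
\begin{proof}
Let $\sum_\ell a_\ell t^\ell$ be the series of $\kappa_D$ or $\Theta_D$, and let $G$ be the corresponding matrix.

\emph{Grid.} The number $\ip{u_x}{u_{x'}}^\ell$ is the probability that $x$ and $x'$ agree at $\ell$ independent uniform positions. Therefore $G=\sum_{J\subseteq[p]}w_JH_J$, where $H_J(x,x')=\mathbf 1[x_J=x'_J]$ and
\[
w_J=\sum_\ell a_\ell\Pr[\text{$\ell$ uniform draws from $[p]$ cover exactly $J$}].
\]
We have $w_J>0$ for all nonempty $J$. Let $M_i$ be the projection which averages over the $i$-th digit. These projections commute, and $H_J=\prod_{i\notin J}(qM_i)$. Let $V$ be the sum of their ranges, so that $\Pi=I-\prod_i(I-M_i)\preceq\sum_iM_i$. Take $\lambda=w_{[p]}$, $E=0$ and $G_0=\sum_{J\ne[p]}w_JH_J$. Then $G_0$ has range $V$, $G_0\succeq q\,w_{[p-1]}\Pi$ and $\Pi_{xx}\le p/q$. This suffices because $q\ge\Lambda$. Parity labels satisfy $M_iy=0$ for all $i$, so $\Pi y=0$.

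\emph{Cube.} Let $\Psi_j$ be the $n\times\binom kj$ matrix of values of the multilinear monomials of degree $j$, and let $Q_j=\Psi_j\Psi_j^\top/\binom kj$. The matrix with entries $\ip{u_x}{u_{x'}}^\ell$ equals $\sum_jc_{\ell j}Q_j$. Here $c_{\ell j}$ is the probability that exactly $j$ indices occur an odd number of times in $\ell$ uniform draws from $[k]$. It vanishes unless $j\le\ell$ and $j\equiv\ell\pmod 2$, and $c_{\ell\ell}\to1$ for fixed $\ell$.

By Hoeffding's inequality, w.h.p.\ $|\ip{u_x}{u_{x'}}|\le k^{-1/3}$ for all pairs of samples. The terms with $\ell\ge3p$ then sum to $(\sum_{\ell\ge3p}a_\ell)I$, up to operator norm $O(nk^{-p})=o(1)$.

Now let $p\le j<3p$. An off-diagonal entry of $Q_j$ is a polynomial of degree $j$ in $k$ uniform signs, with second moment $1/\binom kj$. By hypercontractivity \cite{ODo14}, its $L^{2s}$ norm is at most $(2s-1)^{j/2}$ times its $L^2$ norm. Taking $s=\lceil\log n\rceil$, the largest squared off-diagonal entry has expectation $O(k^{-j}\log^jn)$. Theorem~\ref{thm:matrix}(b) gives $\op{Q_j-I}=o(1)$ w.h.p. Thus $G=G_0+\lambda I+E$ with $\op{E}=o(1)$, where
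\[
\lambda=\sum_{\ell\ge p}a_\ell,\qquad G_0=\sum_{\ell<3p}a_\ell\sum_{j<p}c_{\ell j}Q_j .
\]
Let $\Psi$ collect the columns of the $\Psi_j$ with $j<p$ and $a_j>0$. No other degree occurs in $G_0$. Let $V$ be the span of these $R=O(k^{p-1})$ columns. By Theorem~\ref{thm:matrix}(a), w.h.p.\ $\Psi^\top\Psi\succeq nI/2$, and so $\Psi\Psi^\top\succeq n\Pi/2$. Hence
\[
G_0\succeq\Omega(k^{1-p})\Psi\Psi^\top\succeq\Omega(\sqrt k)\,\Pi,\qquad \Pi_{xx}\le2R/n=O(1/\sqrt k),
\]
and $\sqrt k=\Omega(\Lambda)$. For parity labels $\Ex|\Psi^\top y|^2=nR$, so w.h.p.\ $|\Pi y|^2\le2|\Psi^\top y|^2/n=o(n)$.

For both kinds of input, $\sigma^2\le\sum_{\ell\ge p}a_\ell\le\kappa_D'(1)/p=1/p$, where the $a_\ell$ are the coefficients of $\kappa_D$. For random labels, $\Ex|\Pi y|^2=\dim V=o(n)$.
\end{proof}

From now on we fix such an $X$. Let $\Sigma_0$ be the low-rank part of $\Sigma$, and put $\Sigma'=\Sigma_0+\sigma^2I$. Let $\tilde\Sigma$ be the Gram matrix of the vectors $\phi_D(x)$ at initialization.

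\begin{claim}\label{cl:init}
W.h.p.\ $(1-o(1))\Sigma'\preceq\tilde\Sigma\preceq(1+o(1))\Sigma'$. Moreover, on an extension of the probability space there are independent $S\sim\mathcal N(0,\Sigma_0)$ and $\xi\sim\mathcal N(0,I)$ such that w.h.p.
\[
\norm{F(W_{1,1},\bullet)-S-\sigma\xi}=o(1).
\]
\end{claim}
\begin{proof}
Since $\Sigma'\succeq\sigma^2I$ and $\op{\Sigma-\Sigma'}=o(1)$, it suffices to compare $\tilde\Sigma$ with $\Sigma$. In Case 2, Theorem~\ref{thm:ntk} shows that w.h.p.\ their entries differ by at most $n^{-1.1}$. In Case 1, $\Sigma^{-1/2}\tilde\Sigma\Sigma^{-1/2}=\frac1N\sum_iY_iY_i^\top$, with one independent isotropic vector $Y_i$ per neuron. The value $|Y_i|^2$ is at most $O(n)$ times the largest squared preactivation of that neuron on $X$. So $\Ex\max_i|Y_i|^2=O(n\log N)$, and Theorem~\ref{thm:matrix}(a) applies with $\delta^2=O(1/\log n)$.

Put $H=\Sigma'^{-1/2}\tilde\Sigma\Sigma'^{-1/2}$. Given the hidden layers, the initial output has law $\mathcal N(0,\tilde\Sigma)$. So we may write it as $\Sigma'^{1/2}H^{1/2}\zeta$, with $\zeta$ standard Gaussian and independent of the hidden layers. The conditional mean of $\norm{\Sigma'^{1/2}(H^{1/2}-I)\zeta}^2$ is at most $\op{H^{1/2}-I}^2\operatorname{tr}(\Sigma')/n$, which is $o(1)$ w.h.p. Finally, $\Sigma'^{1/2}\zeta$ has the law of $S+\sigma\xi$.
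\end{proof}

\paragraph{Tracking the residual}
The following claim is the core of the proof. It does not depend on the architecture.

\begin{claim}\label{cl:track}
Let $G$ split over a flat subspace $V$ with floor $\lambda$, let $\max_xG_{xx}\le L+o(1)$, and let Assumption~\ref{as:step} hold. Fix $M$ and a starting vector with $\norm{r_{1,1}}\le M$. Suppose that
\[
r_{i,j+1}=r_{i,j}-\eta\,G_{i,j}P_{B_{i,j}}r_{i,j},\qquad r_{i+1,1}=r_{i,m+1},
\]
where $G_{i,j}$ is determined by the batches up to and including $B_{i,j}$, and all entries of $G_{i,j}-G$ are uniformly $o(1/n)$. Put $z^*=(I-\Pi)r_{1,1}$. Then there are $v_{i,j}\in V$ such that w.h.p., uniformly over $i\le T/\eta$:
\begin{enumerate}[(a),leftmargin=*]
\item $\norm{r_{i,j}-v_{i,j}-e^{-\lambda\eta i}z^*}=o(1)$ and $v_{i,j}^\top G_0^+v_{i,j}\le\eta n$ for every $j$;
\item $\norm{v_{i,j}}=o(1)$ for all but $o(m)$ values of $j$;
\item $\norm{\hat r_i}\le M+2$.
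\end{enumerate}
\end{claim}
\begin{proof}
We write $r_{i,j}=v_{i,j}+z_{i,j}$, where $v_{1,1}=\Pi r_{1,1}$, $z_{1,1}=z^*$ and
\[
v_{i,j+1}=v_{i,j}-\eta G_0P_{B_{i,j}}r_{i,j},\qquad z_{i,j+1}=z_{i,j}-\eta(G_{i,j}-G_0)P_{B_{i,j}}r_{i,j}.
\]
Both sequences carry over from one epoch to the next. The fast part $v_{i,j}$ is predictable and stays in $V$. We compare the slow part $z_{i,j}$ with $\rho_iz^*$, where $\rho_i=(1-\eta\lambda)^{i-1}$. Put $w_i=z_{i,1}-\rho_iz^*$ and $\hat w_i=\hat z_i-\rho_iz^*$, so that
\begin{equation}\label{eq:rhat}
\hat r_i=\hat v_i+\hat w_i+\rho_iz^*.
\end{equation}

\emph{The slow part.} Let $E_i=\sum_j(G_{i,j}-G_0-\lambda I)P_{B_{i,j}}$. The entries of $E_i-E$ are $o(1/n)$. So there is a deterministic $\delta=o(1)$ with $\delta\ge\eta^{1/5}$ and $\op{E_i}\le\delta$ for all $i$. Summing the updates gives
\begin{equation}\label{eq:z}
z_{i,j+1}=z_{i,1}-\eta(\lambda I+E_i)P_{X_{i,j}}\hat r_i .
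\end{equation}
Hence $\hat w_i=w_i-\eta E_i^<\hat r_i$, where $E_i^<=\sum_{l<j}P_{B_{i,j}}E_iP_{B_{i,l}}$. If we halve the list of batches, $E_i^<$ becomes one submatrix of $E_i$ plus a block diagonal matrix whose two blocks have the same triangular form. By recursion, $\op{E_i^<}\le\lceil\log m\rceil\delta\le2\delta/\eta$.

For a prefix $P=P_{X_{i,j}}$ we have $PE_i^<=PE_i^<P$. Together with \eqref{eq:rhat}, this gives $\norm{P\hat w_i}\le\norm{w_i}+2\delta(\norm{P\hat v_i}+\norm{P\hat w_i}+M)$. For large $n$ it follows that
\begin{equation}\label{eq:what}
\norm{P\hat w_i}^2\le2\norm{w_i}^2+\delta\,(1+\norm{P\hat v_i}^2).
\end{equation}

\emph{The fast part.} Let $\psi_x=G_0^{1/2}e_x$ and $\theta_{i,j}=(G_0^+)^{1/2}v_{i,j}$, so that $v_{i,j}(x)=\ip{\theta_{i,j}}{\psi_x}$. Define the energy $\En_{i,j}=|\theta_{i,j}|^2/(\eta n)$. Since $\Lambda\ge\eta^{-2}$,
\begin{equation}\label{eq:gap}
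\En_{i,j}=O\big(\norm{v_{i,j}}^2/(\eta\Lambda)\big)=O(\eta\norm{v_{i,j}}^2).
\end{equation}
Fix a step and write $B=B_{i,j}$. By \eqref{eq:rhat}, $\theta_{i,j+1}=\theta_{i,j}-\eta(A+\rho_iZ_{i,j})$, where
\[
A=\sum_{x\in B}(\hat v_i+\hat w_i)(x)\,\psi_x,\qquad Z_{i,j}=\sum_{x\in B}z^*(x)\,\psi_x .
\]
We have $|\psi_x|^2=(G_0)_{xx}\le L-\lambda/2$ for large $n$, so $\alpha|\psi_x|^2\le1-c$ with $c=\lambda/(2L)$. By Cauchy--Schwarz, $\eta|A|^2\le(1-c)|P_B(\hat v_i+\hat w_i)|^2$. We also have $|A+\rho_iZ_{i,j}|^2\le|A|^2/(1-c)+|Z_{i,j}|^2/c$ and $\ip{\theta_{i,j}}{A}=\ip{P_B\hat v_i}{\hat v_i+\hat w_i}$. Expanding $|\theta_{i,j+1}|^2$ and using the identity $-2v(v+w)+(v+w)^2=w^2-v^2$, we obtain
\begin{equation}\label{eq:energy}
\En_{i,j+1}\le\En_{i,j}-\norm{P_B\hat v_i}^2+\norm{P_B\hat w_i}^2+\nu_{i,j},\qquad
\nu_{i,j}=-\frac{2\rho_i}{n}\ip{\theta_{i,j}}{Z_{i,j}}+\frac{\eta|Z_{i,j}|^2}{cn}.
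\end{equation}

\emph{Two good events.} Define $\nu'_{i,j}$ like $\nu_{i,j}$, with $\theta_{i,j}$ replaced by $0$ whenever $\En_{i,j}>1$. The truncated vectors are predictable and have length at most $\sqrt{\eta n}$. The vectors $z^*(x)\psi_x$ sum to $G_0^{1/2}z^*=0$, and their squared lengths sum to $O(n)$. So Lemma~\ref{lem:noise} applies after rescaling, conditionally on the earlier epochs. The largest absolute partial sum of the first terms of $\nu'_{i,j}$ has fourth moment $O(\eta^2)$, and the sum of the second terms has second moment $O(\eta^2)$. Therefore, except with probability $O(\eta^{6/5})$, every sum of consecutive $\nu'_{i,j}$ in epoch $i$ is at most $\eta^{1/5}\le\delta$. A union bound over $T/\eta$ epochs fails with probability $O(\eta^{1/5})=o(1)$.

Next, apply Lemma~\ref{lem:transfer} with $t=\sqrt\delta$ and $\mu=O(1/\Lambda)$, and recall that $b\le\sqrt\Lambda$. W.h.p., for all $i\le T/\eta$,
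\begin{equation}\label{eq:count}
\frac1m\big|\{j:\norm{v_{i,j}}^2>\sqrt\delta\}\big|\le4\norm{\hat v_i}^2/\sqrt\delta+o(1).
\end{equation}
We assume both events for the rest of the proof.

\emph{Induction over epochs.} Let $\omega_i=\delta+\max_{l\le i}\norm{w_l}^2$. We show that for a constant $C=C(\lambda,M)$,
\begin{equation}\label{eq:ind}
\En_{i,1}\le4\omega_i,\qquad\omega_i\le(1+C\eta)^{i-1}\delta.
\end{equation}
For $i=1$ this follows from $w_1=0$ and \eqref{eq:gap}. Assume it for some $i\le T/\eta$, so that $\omega_i\le e^{CT}\delta=o(1)$.

Suppose that $\En_{i,l}\le1$ for all $l\le j$. Then $\nu_{i,l}=\nu'_{i,l}$ for these $l$. Summing \eqref{eq:energy} and using \eqref{eq:what} gives
\[
\En_{i,j+1}+\tfrac12\norm{P_{X_{i,j}}\hat v_i}^2\le\En_{i,1}+2\norm{w_i}^2+2\delta\le6\omega_i<1.
\]
By induction on $j$, the energy is at most $1$ throughout the epoch and $\norm{\hat v_i}^2\le12\omega_i$. Then \eqref{eq:what} gives $\norm{\hat w_i}^2\le2\omega_i$. Now \eqref{eq:rhat} gives (c), and \eqref{eq:count} gives (b).

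In particular, some index $j$ has $\norm{v_{i,j}}\le1$. At this index the energy is reset: by \eqref{eq:gap}, $\En_{i,j}=O(\eta)\le\delta$. Summing \eqref{eq:energy} from $j$ to the end of the epoch gives $\En_{i+1,1}\le\delta+2\omega_i+\delta\le4\omega_{i+1}$. Finally, \eqref{eq:rhat} and \eqref{eq:z} give
\[
w_{i+1}=w_i-\eta\lambda(\hat v_i+\hat w_i)-\eta E_i\hat r_i .
\]
So $\norm{w_{i+1}}\le\norm{w_i}+(5\lambda+M+2)\,\eta\sqrt{\omega_i}$, and $\omega_{i+1}\le(1+C\eta)\omega_i$ for a suitable $C$. This proves \eqref{eq:ind}.

By \eqref{eq:z} and (c), $\norm{z_{i,j}-\rho_iz^*}\le\norm{w_i}+O(\eta)=o(1)$. Since $\rho_i=e^{-\lambda\eta i}+O(\eta)$ and $\En_{i,j}\le1$, we get (a).
\end{proof}

We return to the network. Let $V$, $\Pi$ and $\sigma$ be as in Claim~\ref{cl:data}, and put $\bar y=(I-\Pi)y$. Let $\lambda=\sigma^2$ in Case 1, and let $\lambda$ be the floor of $\Theta$ in Case 2.

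\begin{claim}\label{cl:net}
W.h.p.\ there are $v_{i,j}\in V$ such that, uniformly over $i\le T/\eta$ and $j\in[m]$,
\[
\norm{F(W_{i,j},\bullet)-y-e^{-\lambda\eta i}(\sigma\xi-\bar y)-v_{i,j}}=o(1),
\]
and in each of these epochs $\norm{v_{i,j}}=o(1)$ for all but $o(m)$ values of $j$.
\end{claim}
\begin{proof}
We have $S\in V$ and $\Ex\norm{\Pi\xi}^2=o(1)$. So Claim~\ref{cl:init} gives $\norm{(I-\Pi)r_{1,1}-(\sigma\xi-\bar y)}=o(1)$ w.h.p. It also shows that $\norm{r_{1,1}}$ is bounded in probability. It therefore suffices to condition on an initialization with $\norm{r_{1,1}}\le M$, for an arbitrary fixed $M$, and to apply Claim~\ref{cl:track}.

\medskip\noindent\textbf{Case 1: the output layer is trained.}
The recursion of Claim~\ref{cl:track} holds exactly, with $G_{i,j}=G=\tilde\Sigma$. By Claim~\ref{cl:init}, the diagonal of $\tilde\Sigma$ is $1+o(1)$. By the same claim and the min-max principle, its top $\dim V$ eigenvalues are $\Omega(\Lambda)$ and the others are $\sigma^2+o(1)$. Let $\tilde V$ be the span of the top eigenvectors, with projection $\tilde\Pi$. Then $\tilde\Sigma$ splits over $\tilde V$ with floor $\sigma^2$ and $G_0=(\tilde\Sigma-\sigma^2I)\tilde\Pi$. For $v\in\tilde V$,
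\begin{equation}\label{eq:angle}
|(I-\Pi)v|^2\le\sigma^2v^\top\Sigma'^{-1}v\le2\sigma^2v^\top\tilde\Sigma^{-1}v\le2\sigma^2v^\top G_0^+v=O(|v|^2/\Lambda).
\end{equation}
The two subspaces have equal dimension, so $\op{\tilde\Pi-\Pi}=\op{(I-\Pi)\tilde\Pi}=O(\Lambda^{-1/2})$. Hence $|\tilde\Pi e_x|=O(\Lambda^{-1/2})$ for every $x$, and $\tilde V$ is flat.

We apply Claim~\ref{cl:track} to $\tilde V$. Its vector $z^*$ is within $o(1)$ of $(I-\Pi)r_{1,1}$. By \eqref{eq:angle} and part (a) of that claim, replacing each $v_{i,j}$ by $\Pi v_{i,j}$ changes it by $O(\sqrt\eta)$ in $\norm{\cdot}$.

\medskip\noindent\textbf{Case 2: all layers are trained.}
Let $\varrho=n\log n$. We first show that w.h.p.
\begin{equation}\label{eq:lazy}
|\nabla F(W,x)-\nabla F(W_{1,1},x)|\le n^{-1.1}\quad\text{for all $x\in X$ and all $|W-W_{1,1}|\le\varrho$.}
\end{equation}
Backpropagation computes $c_D=a$, $d_l=\sqrt{2/N}\operatorname{diag}(\mathbf 1[g_l>0])\,c_l$ and $c_{l-1}=A_l^\top d_l$. The blocks of the gradient are $d_l\phi_{l-1}^\top$ and $\phi_D$. Put $t=(\varrho^2/N)^{1/3}$. At initialization, w.h.p.\ the following hold for all $x$ and all $1\le l\le D$.
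\begin{itemize}[leftmargin=*]
\item $\op{A_l},|a|\le3\sqrt N$ by the standard Gaussian bounds, and $1/2\le|\phi_l|\le2$ by Theorem~\ref{thm:ntk}.
\item Only $O(tN)$ entries of $g_l$ lie in $[-t,t]$. Indeed, given the previous layers, the entries are independent centered Gaussians of variance at least $1/4$, and $tN\ge N^{2/3}$.
\item All entries of $c_l$ are $O(\sqrt{\log N})$. Indeed, given the hidden layers, $c_l$ is the image of the Gaussian vector $a$ under a matrix of norm $O(1)$.
\end{itemize}
Let $\Delta$ denote the change from $W_{1,1}$ to $W$. We have
\[
|\Delta g_l|\le\varrho\,(2+|\Delta\phi_{l-1}|)+3\sqrt N|\Delta\phi_{l-1}|,\qquad|\Delta\phi_l|\le\sqrt{2/N}\,|\Delta g_l|.
\]
By induction, $|\Delta g_l|=O(\varrho)$ and $|\Delta\phi_l|=O(\varrho/\sqrt N)$. So only $O(tN+\varrho^2/t^2)=O(tN)$ entries of $\mathbf 1[g_l>0]$ change. Consequently,
\[
|\Delta d_l|\le\sqrt{2/N}\,|\Delta c_l|+O(\sqrt{t\log N}),\qquad|\Delta c_{l-1}|\le\varrho\,(|d_l|+|\Delta d_l|)+3\sqrt N|\Delta d_l|.
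\]
Here $|d_l|=O(1)$ and $|\Delta c_D|\le\varrho$. Backward induction gives $|\Delta d_l|=O(\sqrt{t\log N}+\varrho/\sqrt N)=O(n^{-7/6}\log n)$, which proves \eqref{eq:lazy}.

Along a segment in weight space, $F(\cdot,x)$ is continuous and piecewise polynomial. On each piece the activation pattern is constant, and backpropagation gives the derivative along the segment. So the residuals obey the recursion of Claim~\ref{cl:track}, where $G_{i,j}(x,x')$ is the inner product of $\nabla F(W_{i,j},x')$ with the average of $\nabla F(\cdot,x)$ over the step. As long as the iterates stay in the ball of \eqref{eq:lazy}, this is within $O(n^{-1.1})$ of $\Theta(x,x')$, by \eqref{eq:lazy} and Theorem~\ref{thm:ntk}.

Define a modified recursion which uses $G_{i,j}=\Theta$ from the first step that leaves the ball onwards. Claim~\ref{cl:track} applies to it with $G=\Theta$. If such a step occurs in an epoch $i\le T/\eta$, the two recursions agree until its start. By part (c), the distance traveled up to and including this step is at most $\sum_{i\le T/\eta}O(\eta n\norm{\hat r_i})=O(n)<\varrho$. This is a contradiction, so w.h.p.\ the modified recursion is the true one.
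\end{proof}

\paragraph{Computing the complexity}
We can now state the main theorem.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:data}--\ref{as:step} hold, and let $\pi_i(x)=\Phi\big((y(x)\bar y(x)-e^{\lambda\eta i})/\sigma\big)$.
\begin{enumerate}[(1),leftmargin=*]
\item For every constant $c>0$, $\Pr[K(acc(W_{1,1},\bullet)\mid X)>cn]\le\sqrt{2/p}\,/c+o(1)$.
\item W.h.p., in every epoch $i\le Tb/\alpha$, all but $o(m)$ of the $m$ iterates satisfy
\[
K(acc(W_{i,j},\bullet)\mid X)=\sum_xh(\pi_i(x))+o(n),\qquad err(W_{i,j})=\frac1n\sum_x\pi_i(x)+o(1).
\]
\item If $\norm{\Pi y}=o(1)$, as holds for parity labels and random labels, the same iterates satisfy
\[
K(acc(W_{i,j},\bullet)\mid X)=n\,h(err(W_{i,j}))+o(n),\qquad err(W_{i,j})=\Phi\Big(\frac{1-e^{\lambda\eta i}}{\sigma}\Big)+o(1).
\]
In the first epoch their complexity is $n-o(n)$.
\end{enumerate}
All error terms are uniform in $i$ and $j$.
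\end{theorem}
\begin{proof}
(1) Condition on $S$, and apply Lemma~\ref{lem:signs} to $g(x)=y(x)(S(x)+\sigma\xi(x))$. W.h.p.\ $|S|\le n$. The coordinates of $S$ in a computable orthonormal basis of $V$, to inverse polynomial precision, then take $O(\dim V\cdot\log n)=o(n)$ advice bits. By Claim~\ref{cl:init}, w.h.p.
\[
K(acc(W_{1,1},\bullet)\mid X)=\sum_xh(\Phi(S(x)/\sigma))+o(n).
\]
Comparing the Gaussian measure of a square with that of its inscribed disc gives $4\Phi(s)\Phi(-s)\le e^{-s^2/2}$. The standard bound $h(t)\le2\sqrt{t(1-t)}$ then yields $h(\Phi(s))\le e^{-s^2/4}$. Since $S(x)$ has variance $1-\sigma^2+o(1)$,
\[
\Ex\,h(\Phi(S(x)/\sigma))\le\Big(1+\frac{1-\sigma^2}{2\sigma^2}\Big)^{-1/2}+o(1)\le\sqrt2\,\sigma+o(1).
\]
We conclude by Markov's inequality and $\sigma^2\le1/p$.

(2) Let $g_i(x)=\sigma y(x)\xi(x)+e^{\lambda\eta i}-y(x)\bar y(x)$. Its coordinates are independent Gaussians of variance $\sigma^2$, and $\Pr[g_i(x)\le0]=\pi_i(x)$. The vector $\bar y$ is computable from $X$, so $O(\log n)$ advice bits suffice to approximate $\pi_i$. By Claim~\ref{cl:net}, for all but $o(m)$ values of $j$, the function $x\mapsto e^{\lambda\eta i}y(x)F(W_{i,j},x)$ is within $o(1)$ of $g_i$ in $\norm{\cdot}$. It is positive exactly where $acc(W_{i,j},\bullet)=1$. We apply Lemma~\ref{lem:signs} to each $g_i$, and take a union bound over the $T/\eta=o(\sqrt n)$ epochs.

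(3) Here $\norm{\bar y-y}=o(1)$. So for all but $o(n)$ elements, $\pi_i(x)$ is within $o(1)$ of $\Phi((1-e^{\lambda\eta i})/\sigma)$. The formulas follow from (2) and the uniform continuity of $h$. For $i=1$ the error tends to $1/2$, because $\eta\to0$.
\end{proof}

In Case 1, each $f_x$ is a quadratic with smoothness constant $\tilde\Sigma_{xx}=1+o(1)$. So every fixed $\alpha<1$ meets the step size condition of \cite{Sch21}. Assumption~\ref{as:step} then allows its batch size, of order $\beta^{-2}\log^2(n/\beta)$, for every constant $\beta$. On the grid with parity labels, moreover, $K(X)=O(\log n)$. In that example both the dataset and the initial function are simple.

\subsection{Connection between $\eps$ and the complexity threshold}\label{sec:eps}
We now add the stopping rule of \cite{Sch21}, which halts at the first iterate with error at most $\eps$.

\begin{corollary}\label{cor:stop}
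Fix $\eps\in(0,1/2)$. Under Assumptions \ref{as:data}--\ref{as:step} there is a constant $c>0$, independent of the labels, such that w.h.p.\ the following holds. SGD halts within $O(b/\alpha)$ epochs, and in every epoch it completes, all but $o(m)$ iterates satisfy $K(acc(W_{i,j},\bullet)\mid X)>cn$. If $\norm{\Pi y}=o(1)$, then $c$ can be any constant below $h(\eps)$.
\end{corollary}
\begin{proof}
Let $x$ be uniform in $X$, and let $Z$ be an independent standard Gaussian. Then
\[
\frac1n\sum_x\pi_i(x)=\Pr[y(x)\bar y(x)+\sigma Z>e^{\lambda\eta i}]\le(\norm{\bar y}^2+\sigma^2)\,e^{-2\lambda\eta i}\le2e^{-2\lambda\eta i}.
\]
Choose $T$ with $2e^{-2\lambda T}<\eps$. By Theorem~\ref{thm:main}(2), SGD halts within $T/\eta$ epochs.

At least half of the elements have $|\bar y(x)|\le\sqrt2$. For these elements and all $i\le T/\eta$, the value $\pi_i(x)$ is bounded away from $0$ and $1$. This gives the constant $c$. If $\norm{\Pi y}=o(1)$, the iterates of Theorem~\ref{thm:main}(3) in a completed epoch have error between $\eps$ and $1/2+o(1)$. Their complexity is therefore at least $nh(\eps)-o(n)$.
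\end{proof}

In \cite{Sch21} the progress parameter is written as $\beta=\beta'\eps$. For $\beta'\le8$, the threshold in \eqref{eq:simple} is at most $\eps^3n$, and $\eps^3<h(\eps)$. So for parity labels or random labels, no completed epoch satisfies \eqref{eq:simple}. The same is true if the threshold is raised to $cn$ for any $c<h(\eps)$. Lossy compression helps very little. By the bound on corrections, a function which differs from one of these accuracy functions on at most $\delta n$ elements, for $\delta\le1/2$, still has complexity at least $(h(\eps)-h(\delta)-o(1))n$.

Finally, Theorem~\ref{thm:main} leaves out a few iterates in each epoch. We check that these need not trigger the stopping rule early, so that the corollary really does cover many epochs.

\begin{claim}
On the grid with parity labels, there is a constant $\eps_0>0$ such that w.h.p.\ every iterate of the first $\lfloor b/\alpha\rfloor$ epochs has error above $\eps_0$.
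\end{claim}
\begin{proof}
Partition the grid into the boxes $\prod_{l=1}^p\{2s_l-1,2s_l\}$. Every $v\in V$ is a sum of functions which each ignore one digit. So $y(x)v(x)$ sums to zero over each box, and each box has a point with $y(x)v(x)\le0$.

Call a box \emph{bad} if $\sigma y(x)\xi(x)\le-e^\lambda$ at all of its points. Boxes are bad independently with constant probability, so w.h.p.\ there are $\Omega(n)$ bad boxes. Here $\bar y=y$, and for $i\le1/\eta$ every point of a bad box satisfies
\[
y(x)\big(y(x)+e^{-\lambda\eta i}(\sigma\xi(x)-y(x))\big)\le1-e^{-\lambda}(e^\lambda+1)=-e^{-\lambda}.
\]
At any iterate, the approximation of Claim~\ref{cl:net} is off by $e^{-\lambda}$ or more at only $o(n)$ points. In every bad box without such a point, a point with $y(x)v_{i,j}(x)\le0$ is misclassified.
\end{proof}

For $\eps\le\eps_0$, SGD therefore completes on the order of $b/\alpha$ epochs on this instance, and it attains the trivial bound \eqref{eq:trivial} up to $o(n)$ in each of them.

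\end{document}
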